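# Random Sampling Pays No Logarithmic Penalty on Hyperbolic Crosses

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions of mixed smoothness on the $d$-dimensional torus are often recovered from their values at independent uniform points. The known guarantees for such points need logarithmically more samples than the best designs, and for $d=1$ this loss is real. We prove that it disappears for every $d\ge2$. With high probability, $O(N)$ independent points discretize the $L_2$ norm on a hyperbolic cross with $N$ frequencies. Both ordinary least squares and kernel interpolation then attain the optimal worst-case error $n^{-s}(\log n)^{s(d-1)}$ for mixed smoothness $s>1/2$.

The proof reduces the problem to covariances among about $\log n$ points at a time. One step in controlling these covariances in the critical dimension $d=2$ uses the exact penalty that random ablation adds to a squared error, as computed by Liu, Najmi and Sundararajan. We ablate sample points instead of features.

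## 1 Motivation and Related Work

Many algorithms must reconstruct a function of several variables from $n$ of its values. A standard model class on $\mathbb T^d=[0,1)^d$ is the Sobolev space $H^s$ of *mixed smoothness* $s>1/2$, with norm
$$\|f\|_{H^s}^2=\sum_{k\in\mathbb Z^d}\langle k\rangle^{2s}|\hat f(k)|^2,\qquad \langle k\rangle=\prod_{a=1}^d\max(1,|k_a|).$$
On its unit ball, no choice of $n$ points gives a worst-case $L_2$ error of smaller order than
$$\omega_n=n^{-s}(\log n)^{s(d-1)}.$$
The natural approximants are trigonometric polynomials whose frequencies have small $\langle k\rangle$. Such a frequency set is called a *hyperbolic cross* [5].

One family of methods designs the points. Sparse grids reach $\omega_n(\log n)^{(d-1)/2}$ [5]. Nagel, Schäfer and Ullrich [12] reached $\omega_n\sqrt{\log n}$, and Dolbeault, Krieg and Ullrich [4] reached $\omega_n$. Both select a subsample using the solution of the Kadison–Singer problem [10]. That solution also yields $O(N)$ points that discretize the $L_2$ norm on a cross with $N$ frequencies [17]. Constructive selection procedures appear in [2].

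A second family takes independent uniform points as they come. Here the best bounds we know of are $O(N\log N)$ points for discretization [14], and error $\omega_n(\log n)^s$ for recovery, due to Krieg and Ullrich [8, 19]. For $d=1$, and for isotropic Sobolev spaces in every dimension, a logarithm is necessary because random samples leave holes [7]. *Is it also necessary for mixed smoothness when $d\ge2$? Or are independent points already as good as the best design?* As far as we know, this has remained open. The survey [15] discusses the general comparison between independent and optimal samples.

Existing covariance estimates do not decide the question. The logarithm-free bounds of [1, 16, 18] need a higher moment of every marginal to be comparable to its second moment, which fails for trigonometric polynomials. The bounds of [3] retain a term of order $N\log N$ here.

One step of our proof uses a result about data augmentation. Liu, Najmi and Sundararajan [9] showed that ablating features at random adds an explicit penalty to least squares. Under inverted dropout, the penalty involves only the sizes of the individual contributions. Under mean ablation, it involves only their covariances. We use the first penalty in the case $d=2$. A similar separation of sizes from covariances appears when we locate the source of the logarithm and show that hyperbolic crosses avoid it.

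### 1.1 Our Results

- We bound the effect of ablation on a second-moment operator in terms of Gram matrices of only $\lceil\log_2n\rceil$ points (Theorem 1). This gives a covariance estimate that needs no moment comparison (Theorem 2).

- For hyperbolic crosses with $d\ge2$, we show that these small Gram matrices have norms comparable to their diagonals (Theorem 3). Hence $O(N)$ independent uniform points discretize the $L_2$ norm with equal weights (Theorem 4).

- We deduce that independent uniform points are optimal up to constants for recovery on $H^s$, in both $L_2$ and $L_\infty$, for all $d\ge2$ and $s>1/2$ (Theorem 5).

## 2 Effect of Ablation on Second Moments

In this section $\phi_1,\dots,\phi_n$ are vectors in a separable Hilbert space, $n\ge2$, and
$$S=\sum_{i=1}^n\phi_i\phi_i^*,\qquad \ell=\lceil\log_2n\rceil .$$
For matrices and operators, $\|\cdot\|$ is the operator norm.

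### 2.1 Inverted Dropout

Following [9], call $\beta_i\phi_i$ the *contribution* of $i$ to $v=\sum_i\beta_i\phi_i$. **Inverted dropout** keeps each contribution independently with probability $p_i>0$ and divides the survivors by $p_i$. The multipliers have mean one and variance $(1-p_i)/p_i$. The ablated sum $\tilde v$ therefore satisfies
$$E\|\tilde v-v\|^2=\sum_i\frac{1-p_i}{p_i}\,|\beta_i|^2\|\phi_i\|^2. \tag{1}$$
This is the Modified L2 penalty of [9], with the rate allowed to depend on $i$.

At rate $1/2$ the multipliers are $1+\sigma_i$, where the $\sigma_i$ are independent uniform signs. Ablating the terms of $S$ at this rate changes $S$ by
$$Z=\sum_i\sigma_i\phi_i\phi_i^* .$$

### 2.2 Sparse Gram Norm

The covariances between contributions are absent from (1). They appear in
$$\Big\|\sum_i\beta_i\phi_i\Big\|^2=\sum_i|\beta_i|^2\|\phi_i\|^2+\sum_{i\ne j}\langle\beta_i\phi_i,\beta_j\phi_j\rangle, \tag{2}$$
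whose last sum corresponds to minus the Contribution Covariance Penalty of [9]. Define the *sparse Gram norm* $G$ as the maximum of (2) over unit vectors $\beta$ with at most $\ell$ nonzero entries. Equivalently,
$$G=\max_{|T|\le\ell}\big\|(\phi_i^*\phi_j)_{i,j\in T}\big\|.$$

### 2.3 Formal Results

**Theorem 1 (Ablation in Operator Norm).** *For fixed vectors $\phi_i$, we have $E\|Z\|^{2\ell}\le n\,(4G\|S\|)^\ell$. Consequently, for every $A\ge1$,*
$$E\|Z\|\le3\sqrt{G\|S\|},\qquad P\Big(\|Z\|>2^{A+1}\sqrt{G\|S\|}\Big)\le n^{-A}.$$

*Proof.* We apply the same mask $\ell$ times and bound the effect of each application.

Let $V$ be the span of the $\phi_i$. Expand a function $F:\{\pm1\}^n\to V$ as $F=\sum_TF_T\prod_{i\in T}\sigma_i$, and put $\|F\|^2=E\|F(\sigma)\|^2=\sum_T\|F_T\|^2$. Multiplication by $\sigma_i$ either adds $i$ to $T$ or removes it. So $ZF=UF+U^*F$, where
$$(UF)_T=\sum_{i\in T}(\phi_i^*F_{T\setminus i})\,\phi_i .$$
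Suppose that $F$ has degree less than $\ell$. Then every nonzero $(UF)_T$ is a sum of at most $\ell$ contributions, and
$$\|UF\|^2\le G\sum_T\sum_{i\in T}|\phi_i^*F_{T\setminus i}|^2\le G\sum_I\sum_{i=1}^n|\phi_i^*F_I|^2\le G\|S\|\,\|F\|^2 .$$
The function $U^*F$ also has degree less than $\ell$, so
$$\|U^*F\|^2=\langle UU^*F,F\rangle\le\sqrt{G\|S\|}\,\|U^*F\|\,\|F\|.$$
Together these give $\|ZF\|\le2\sqrt{G\|S\|}\,\|F\|$.

Starting from a constant unit vector $e\in V$, each multiplication raises the degree by at most one. Hence $E\|Z^\ell e\|^2\le(4G\|S\|)^\ell$. Summing over an orthonormal basis of $V$ bounds $E\operatorname{tr}Z^{2\ell}$ and proves the first claim. The other two follow from Jensen's and Markov's inequalities, since $n\le2^\ell$. ∎

We now pass from ablation to independent sampling by a standard symmetrization.

**Theorem 2 (Sampling as Ablation).** *Let $\phi_1,\dots,\phi_n$ be independent copies of a bounded random vector, and suppose that $\Sigma=E\phi_1\phi_1^*$ has $\|\Sigma\|\le1$. Let $A\ge1$ and $0<\delta\le1$. If $EG\le\delta n$ and $P(G>\delta n)\le\eta$, then*
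$$P\big(\|S/n-\Sigma\|>C_A\sqrt\delta\big)\le4\eta+4n^{-A},$$
*where $C_A$ depends only on $A$.*

*Proof.* Put $Y=\|S/n-\Sigma\|$. Use primes for an independent second sample, and form $Z$ and $Z'$ with the same signs. Exchange $\phi_i$ and $\phi_i'$ whenever $\sigma_i=-1$. This preserves the joint law, fixes $S+S'$, and turns $S-S'$ into $Z-Z'$.

By Jensen's inequality, Theorem 1 and Cauchy–Schwarz,
$$n\,EY\le E\|S-S'\|\le2E\|Z\|\le6n\sqrt{\delta(1+EY)} .$$
Thus $EY\le42\sqrt\delta$, and $P(Y'\le84\sqrt\delta)\ge1/2$.

Both $\|S\|$ and $\|S'\|$ are at most $\|S+S'\|$. By the exchange and the tail bound of Theorem 1, the event
$$\|S-S'\|\le2^{A+2}\sqrt{\delta n\|S+S'\|}$$
fails with probability at most $2\eta+2n^{-A}$. If it holds and $Y'\le84\sqrt\delta$, then
$$Y\le84\sqrt\delta+2^{A+2}\sqrt{\delta(86+Y)},$$
which forces $Y\le C_A\sqrt\delta$. Since $Y$ and $Y'$ are independent, $\tfrac12P(Y>C_A\sqrt\delta)\le2\eta+2n^{-A}$. ∎

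**Remark 1 (Interpreting the sparse Gram norm).**

- The first application of the mask in Theorem 1 is exactly (1). Covariances return in later applications, but only among indices whose signs are present in the same monomial.
- Always $G\le\ell\max_i\|\phi_i\|^2$. Substituting this gives Rudelson's inequality [14] with $\log n$. Its logarithm is the price of allowing $\ell$ contributions to reinforce each other perfectly.
- Splitting an operator into raising and lowering parts is the usual route to the free Khintchine inequality [6], and we claim no novelty for that device. Sparse Gram norms at all sparsity levels are central to [1, 18]. Here a single level suffices.

## 3 Extension to Hyperbolic Crosses

Fix $d\ge2$, $s>1/2$ and $A\ge1$. Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb T^d$, and write $\|f\|_X^2=\frac1n\sum_i|f(x_i)|^2$. Unless stated otherwise, constants $C$ depend only on $d,s,A$, and $n$ exceeds such a constant. Put
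$$M=\big\lceil\log_2(n/\ell^{d-1})\big\rceil,\qquad\text{so that}\quad n\le2^M\ell^{d-1}\le2n,\quad 1\le M\le\ell-1 .$$

### 3.1 From Functions to Features

Let $I_0=\{0\}$ and $I_j=\{k\in\mathbb Z:2^{j-1}\le|k|<2^j\}$ for $j\ge1$. A frequency $k\in I_{j_1}\times\dots\times I_{j_d}$ has *level* $\nu(k)=j_1+\dots+j_d$, and $2^{\nu(k)-d}\le\langle k\rangle\le2^{\nu(k)}$. The hyperbolic cross $Q_m=\{k:\nu(k)\le m\}$ has size of order $2^m(1+m)^{d-1}$. Let $\mathcal T_m$ be the space of trigonometric polynomials with frequencies in $Q_m$.

For $0\le m\le M$, set $\gamma_\nu=\min(1,2^{-s(\nu-m)})$ and
$$\phi(x)=\big(\gamma_{\nu(k)}e^{-2\pi\mathrm i k\cdot x}\big)_{k\in\mathbb Z^d},\qquad \|f\|_*^2=\sum_k\gamma_{\nu(k)}^{-2}|\hat f(k)|^2 .$$
Take $\phi_i=\phi(x_i)$. Then $\Sigma$ is diagonal with entries $\gamma_{\nu(k)}^2\le1$. For $f\in H^s$, the vector $v=(\hat f(k)/\gamma_{\nu(k)})_k$ satisfies $f(x)=\phi(x)^*v$. Therefore
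$$\big|\|f\|_X^2-\|f\|_2^2\big|\le\|S/n-\Sigma\|\;\|f\|_*^2 . \tag{3}$$
On $\mathcal T_m$, the norms $\|\cdot\|_*$ and $\|\cdot\|_2$ coincide.

### 3.2 From Covariances to Overlaps

For $y\in\mathbb T$, let $|y|$ be the distance to the nearest integer. Let $b(y)=\lceil\log_2(1/|y|)\rceil$, with $b(0)=\infty$. Define the *overlap* of $u\in\mathbb T^d$ by
$$h(u)=\Big(\sum_{a=1}^d\min(b(u_a),M)-M\Big)_+ .$$
Appendix A shows that
$$|\phi(x)^*\phi(x')|\le C\,2^m(1+M-m)^{d-1}\big(1+h(x-x')\big)^{d-1}. \tag{4}$$

For $d=2$, overlaps can be counted with rectangles. A *box of shape* $j\in\{0,\dots,M\}$ is a dyadic rectangle with sides $2^{-j}$ and $2^{j-M}$. Every point lies in one box of each shape. Boxes of shapes $j$ and $j'$ meet in area at most $2^{-M-|j-j'|}$.

Let $B$ be the $0/1$ incidence matrix, with a row for each sample point and a column for each box. Let $B^\theta$ be the same matrix for the boxes translated by $\theta$. Appendix B shows that
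$$1+h(x_i-x_j)\le6+\sum_{\theta\in\{0,1/3\}^2}\big(B^\theta(B^\theta)^\top\big)_{ij}. \tag{5}$$
Finally, for a nonnegative unit vector $c$ indexed by boxes, let $\Psi_c(x)$ be the sum of $c$ over the boxes containing $x$. Appendix C shows that, for uniform $x$ and an absolute constant $C_0$,
$$E\exp\big(\tfrac14(\Psi_c(x)^2-1)_+\big)\le1+C_02^{-M}. \tag{6}$$

### 3.3 Formal Results

**Theorem 3 (Overlaps of Small Sets).** *With probability at least $1-Cn^{-A}$, every $T\subseteq\{1,\dots,n\}$ with $|T|\le\ell$ satisfies*
$$\Big\|\Big(\big(1+h(x_i-x_j)\big)^{d-1}\Big)_{i,j\in T}\Big\|\le C\ell^{d-1}.$$

*Proof for $d\ge3$.* We bound row sums. For uniform $y$, we have $P(b(y)\ge j)\le2^{2-j}$. At most $M^{d-1}$ vectors in $\{1,\dots,M\}^d$ have a given sum. So for uniform $u$ and an integer $t\ge1$,
$$P(h(u)=t)\le4^dM^{d-1}2^{-M-t}\le4^d\ell^{2d-2}2^{-t}/n .$$
With $h_0=4d\log_2\ell$, this gives $E[2^{h/2}1\{h>h_0\}]\le4^{d+1}/n$.

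Let $R_i$ be the sum of those overlaps $h(x_i-x_j)$, $j\ne i$, that exceed $h_0$. Given $x_i$, the differences are independent and uniform. Hence $E2^{R_i/2}\le(1+4^{d+1}/n)^n\le C$. With probability at least $1-Cn^{-A}$, every $R_i$ is therefore at most $2(A+1)\ell$.

Now treat separately the diagonal, the overlaps up to $h_0$, and the larger overlaps. Each row sum of our symmetric nonnegative matrix is at most
$$(d\ell)^{d-1}+\ell(1+h_0)^{d-1}+(2R_i)^{d-1}.$$
This is at most $C\ell^{d-1}$ when $d\ge3$. ∎

For $d=2$, the middle term is too large by a factor of order $\log\log n$. To remove this factor, we use inverted dropout to show that a large norm is always detected by a vector built from very few points.

*Proof for $d=2$.* Write $B_T$ for the rows of $B$ in $T$. By (5) and translation invariance, it suffices to show that with probability at least $1-2n^{-A}$, we have $\|B_T\|^2\le C\ell$ whenever $|T|\le\ell$. Recall that $2^{-M}\le\ell/n$. Set
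$$\rho=\lceil\log_2\ell\rceil,\qquad W=168\rho^2,\qquad t_0=64W\rho .$$
Every fixed power of $\rho$ is $o(\ell)$. So for large $n$,
$$16W\le\sqrt\ell,\qquad t_0W\le\ell,\qquad t_0\,(2^{7\rho}\ell\,2^W)^{t_0}\le n. \tag{7}$$

**Step 1: two events of high probability.** Consider a sequence of distinct sample indices, identified with their points. A box is *old* for a member if it contains that member and an earlier one. The sequence is *linked* if every member after the first has an old box. The *span* $w_r$ of the $r$-th member is the largest difference between the shapes of its old boxes, with $w_1=0$.

In a sequence of length $t\le\ell$, the points preceding a given member lie in at most $\ell^2$ boxes. If that member has an old box and span $w$, then it lies in two of these boxes, possibly equal, whose shapes differ by $w$. Given the earlier points, this has probability at most $\ell^42^{-M-w}\le\ell^52^{-w}/n$. Summing over $w$, and over the at most $n^t$ index sequences, gives
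$$E\sum_{\text{linked, length }t}2^{(w_1+\dots+w_t)/2}\le n(4\ell^5)^{t-1}\le n\,2^{7\rho t}. \tag{8}$$
Apply Markov's inequality and a union bound over $t$. With probability at least $1-n^{-A}$, every linked sequence of length $t\le\ell$ satisfies
$$w_1+\dots+w_t\le2(A+2)\ell+14\rho t. \tag{9}$$

A *probe* is a linked sequence of length at most $t_0$, together with a set of shapes for each member. Each set must fit within $W$ consecutive integers, and at least one set must be nonempty. To form the *vector* $c$ of the probe, take for each member the indicator vector of its boxes with the chosen shapes, add these vectors, and normalize.

Each member has at most $\ell2^W$ possible sets. By (7) and (8), the expected number of probes is at most $n^2$. Fix the indices and shape sets, and condition on the points of the sequence. This determines $c$ and whether the sequence is linked, while the other points remain independent and uniform. Put $K=4(C_0+A+2)$. By (6), the inequality
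$$\sum_{i\text{ outside the probe}}\big(\Psi_c(x_i)^2-1\big)_+\le K\ell \tag{10}$$
fails with conditional probability at most $\exp(C_0\ell-K\ell/4)\le n^{-A-2}$. So with probability at least $1-n^{-A}$, it holds for every probe.

The rest of the proof is deterministic and assumes (9) and (10).

**Step 2: localization.** Fix a nonempty $T$ with $|T|\le\ell$, and let $H=B_TB_T^\top$. Join two members of $T$ if they share a box. Since $\operatorname{tr}H^\rho\ge\|H\|^\rho$, some $i$ has $(H^\rho)_{ii}\ge\|H\|^\rho/\ell$. Let $T'$ be the ball of radius $\rho$ about $i$ in this graph. Closed walks of length $\rho$ from $i$ stay in $T'$, so
$$\|B_T\|^2\le\ell^{1/\rho}\|B_{T'}\|^2\le2\|B_{T'}\|^2 .$$
Order $T'$ by breadth-first search from $i$. Each member has at most $\rho$ ancestors in the search tree. Every nonempty subset closed under taking ancestors is linked in the inherited order.

Call a member of $T'$ *long* if its span is at least $W$, and *short* otherwise. Write
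$$B_{T'}=B^{\rm new}+B^{\rm long}+B^{\rm short}.$$
The last two terms hold the old boxes of the long and short members, and the first holds all other incidences. Each column of $B^{\rm new}$ has at most one nonzero entry. Its rows are therefore orthogonal, and $\|B^{\rm new}\|^2\le M+1\le\ell$.

**Step 3: long members.** Suppose there are $L\ge1$ long members, with total span $w^*\ge LW$. For each, select an earlier point in its old box of smallest shape, and one in its old box of largest shape. The long members, the selected points and all their ancestors form a linked subsequence of length at most $3L(\rho+1)\le6L\rho$. The long members keep their spans in this subsequence. By (9),
$$w^*\le2(A+2)\ell+84\rho^2L\le2(A+2)\ell+w^*/2 .$$
A member of span $w$ has at most $w+1$ old boxes. Bounding by the Frobenius norm gives
$$\|B^{\rm long}\|^2\le w^*+L\le8(A+2)\ell .$$

**Step 4: short members, by inverted dropout.** Let $z_i$ be the rows of $B^{\rm short}$, so that $\|z_i\|^2\le W$. Let $\Lambda=\|B^{\rm short}\|^2$. We may assume that $\Lambda\ge\ell$. As the matrix is nonnegative, there is a unit vector $\beta\ge0$ such that $v=\sum_i\beta_iz_i$ has $\|v\|^2=\Lambda$. Note that $\sum_i\beta_i\le\sqrt\ell$.

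Put $\alpha=\sqrt\ell/(16W)\ge1$. Apply inverted dropout to the contributions with $\beta_i>0$, using $p_i=\beta_i/\alpha$. If $J$ is the set of survivors, then $\tilde v=\alpha\sum_{i\in J}z_i$. By (1),
$$E\|\tilde v-v\|^2\le\alpha W\sum_i\beta_i\le\frac{\Lambda}{16},\qquad E|J|\le16W .$$
By Markov's inequality, some outcome has both $\|\tilde v-v\|^2\le\Lambda/4$ and $|J|\le32W$. For this outcome, put $c=\tilde v/\|\tilde v\|$. The squared distance from $v$ to the line through $c$ is at most $\Lambda/4$, so
$$\tfrac34\Lambda\le\langle v,c\rangle^2\le\sum_{i\in T'}\langle z_i,c\rangle^2 .$$

The set $J$ and its ancestors form a linked sequence of length at most $t_0$. Give each $i\in J$ the shapes that occur in $z_i$, and give the other members the empty set. This is a probe with vector $c$. Inside the probe, $\langle z_i,c\rangle^2\le W$. Outside it, $0\le\langle z_i,c\rangle\le\Psi_c(x_i)$. By (7) and (10),
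$$\tfrac34\Lambda\le t_0W+\ell+K\ell\le(K+2)\ell .$$
All three parts of $B_{T'}$ thus have squared norm at most $C\ell$, and Step 2 gives the same order for $B_T$. ∎

**Theorem 4 (Discretization Without Logarithmic Oversampling).** *Let $0<\varepsilon<1$. There are an integer $\tau\ge0$ and a constant $C'$, depending only on $d,s,A,\varepsilon$, with the following property. If $n\ge C'$ and $m=M-\tau$, then with probability at least $1-C'n^{-A}$,*
$$\big|\|f\|_X^2-\|f\|_2^2\big|\le\varepsilon\|f\|_*^2\qquad\text{for all }f\in H^s. \tag{11}$$
*On this event, for every $m'$ with $n\ge C'|Q_{m'}|$,*
$$(1-\varepsilon)\|f\|_2^2\le\frac1n\sum_{i=1}^n|f(x_i)|^2\le(1+\varepsilon)\|f\|_2^2\qquad\text{for all }f\in\mathcal T_{m'} .$$

*Proof.* Write $\delta_\tau=2^{-\tau}(1+\tau)^{d-1}$. By (4) and Theorem 3, $G\le C\delta_\tau n$ with probability at least $1-Cn^{-A}$. Since $h(0)=(d-1)M$, (4) also gives
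$$\|\phi(x)\|^2\le C\delta_\tau n. \tag{12}$$
So $G\le C\ell\delta_\tau n$ always. As $\ell n^{-A}\le1$, it follows that $EG\le C\delta_\tau n$.

None of these constants depends on $\tau$. For a large enough fixed $\tau$, Theorem 2 gives $\|S/n-\Sigma\|\le\varepsilon$ with the stated probability. Then (3) gives (11).

For large $n$ we have $m\ge\ell/2$, so $|Q_m|\ge n/C'$ once $C'$ is large enough. Thus $n\ge C'|Q_{m'}|$ implies $m'\le m$, and the second claim follows. ∎

We apply this to two algorithms, with $m$ chosen as in Theorem 4 for $\varepsilon=1/2$. *Least squares* returns the minimizer of $\|f-g\|_X$ over $g\in\mathcal T_m$. *Kernel interpolation* returns the function of least $H^s$ norm that agrees with $f$ on the sample.

**Theorem 5 (Independent Points Are Optimal).** *Let $d\ge2$ and $s>1/2$. With probability at least $1-Cn^{-A}$, the output $f_n$ of either algorithm satisfies*
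$$\|f-f_n\|_2\le C\omega_n\|f\|_{H^s},\qquad\|f-f_n\|_\infty\le C\sqrt n\,\omega_n\|f\|_{H^s}$$
*simultaneously for all $f\in H^s$. No algorithm using any $n$ points improves either order in the worst case.*

*Proof.* Assume (11) with $\varepsilon=1/2$. Let $f^>$ denote the part of $f$ with frequencies outside $Q_m$. Then
$$\|f\|_*^2=\|f-f^>\|_2^2+\|f^>\|_*^2,\qquad\|f^>\|_*\le2^{s(d-m)}\|f\|_{H^s}\le C\omega_n\|f\|_{H^s}.$$
Put $g=f-f_n$.

Kernel interpolation is an orthogonal projection in $H^s$, so $\|g\|_{H^s}\le\|f\|_{H^s}$. Since $\|g\|_X=0$, (11) gives $\|g\|_2^2\le\frac12\|g\|_*^2$. Hence $\|g\|_*^2\le2\|g^>\|_*^2$.

For least squares, (11) makes the minimizer unique. We have $g=f^>-g_0$, where $g_0\in\mathcal T_m$ is the least squares fit to $f^>$. Using (11) twice,
$$\|g_0\|_2^2\le2\|g_0\|_X^2\le2\|f^>\|_X^2\le3\|f^>\|_*^2 .$$
Hence $\|g\|_*^2\le4\|f^>\|_*^2$.

In both cases $\|g\|_*\le C\omega_n\|f\|_{H^s}$. The upper bounds follow from $\|g\|_2\le\|g\|_*$, from $|g(x)|\le\|\phi(x)\|\,\|g\|_*$, and from (12).

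The lower bounds are classical [5], and we recall the argument. Let $m_1$ be least with $|Q_{m_1}|\ge2n$, so that $2^{-sm_1}$ has order $\omega_n$. The elements of $\mathcal T_{m_1}$ that vanish at $n$ given points form a space of dimension at least $n$. The squared moduli of an orthonormal basis of this space sum to at least $n$ at some point. So the space contains a $g$ with $\|g\|_2=1$, $\|g\|_\infty\ge\sqrt n$ and $\|g\|_{H^s}\le2^{sm_1}$. No algorithm can distinguish $g$ from $-g$. ∎

**Remark 2 (Comparing dimensions).**

- Polynomials in $\mathcal T_m$ resolve boxes of volume about $2^{-m}$. A sample of size proportional to $|Q_m|$ puts order $m^{d-1}$ points in a typical such box, and order $m$ points per box are needed to avoid empty boxes. This explains why $d=1$ fails, $d=2$ is critical, and $d\ge3$ has room to spare.
- Sparsifying a vector at random, as in Step 4, goes back to Maurey [13]. On full rows of $B$, the penalty (1) would be too large. Steps 2 and 3 shorten the rows until it is affordable.
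- The constants depend on $d$ and $s$ and are not optimized. For $d=2$, condition (7) makes them very large.

## 4 Conclusion

A moment bound for random signs on the sample points shows that logarithmic oversampling can be avoided when no $\log n$ points reinforce each other strongly. Hyperbolic crosses in two or more dimensions have this property, so independent uniform points match the best designs up to constants. Integrating $f_n$ also gives a quadrature rule on independent points with worst-case error $O(\omega_n)$. We do not determine whether that quadrature bound is sharp.

## 5 Broader Impact

This is a theoretical analysis of two existing algorithms. It shows that designing the sample cannot improve their order of convergence on these classes. Designed points may still be much better at practical sample sizes.

## A Kernel estimate

We prove (4). Let $\Delta_j(y)=\sum_{k\in I_j}e^{2\pi\mathrm iky}$. Summing geometric series gives
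$$|\Delta_j(y)|\le\min(2^j,1/|y|)\le2^{\min(j,b(y))}.$$
With $u=x-x'$,
$$\phi(x)^*\phi(x')=\sum_{\nu\ge0}\gamma_\nu^2D_\nu(u),\qquad D_\nu(u)=\sum_{j_1+\dots+j_d=\nu}\ \prod_a\Delta_{j_a}(u_a).$$

Fix $\nu$, and put $b_a=\min(b(u_a),\max(\nu,M))$ and $g=(\sum_ab_a-\nu)_+$. Then $g\le h(u)+d|M-\nu|$. The term of $D_\nu$ indexed by $(j_a)$ has modulus at most $2^{\nu-r}$, where $r=\sum_a(j_a-b_a)_+$.

For a given $r$, each integer $b_a-j_a$ lies in $[-r,g+r]$, and their sum is fixed. So at most $(g+2r+1)^{d-1}$ terms have that value of $r$. Summing over $r$,
$$|D_\nu(u)|\le C2^\nu(1+g)^{d-1}\le C2^\nu(1+|M-\nu|)^{d-1}(1+h(u))^{d-1}.$$
Now use $1+|M-\nu|\le(1+M-m)(1+|m-\nu|)$. Because $2s>1$, the series $\sum_\nu\gamma_\nu^22^{\nu-m}(1+|m-\nu|)^{d-1}$ is bounded uniformly in $m$. This proves (4).

## B Translated dyadic grids

We prove (5) by the one-third trick; see [11]. On the circle, the dyadic grid of mesh $2^{-j}$ and its translate by $1/3$ have endpoints at least $2^{-j}/3$ apart. An arc shorter than this therefore lies in one interval of at least one of the two grids.

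Let $u$ be the difference of the two sample points, and put $\alpha_a=(\min(b(u_a),M)-3)_+$. If $\alpha_a>0$, then $|u_a|<2^{-\alpha_a}/4$. So for some $\theta_a\in\{0,1/3\}$, the $a$-th coordinates share a translated dyadic interval of length $2^{-\alpha_a}$, and all coarser ones. For $\alpha_a=0$ this is trivial.

For this $\theta$, the two points share a box of every shape between $M-\alpha_2$ and $\alpha_1$. The number of these shapes is $(\alpha_1+\alpha_2-M+1)_+\ge h(u)-5$, which proves (5).

## C Exponential moments of box sums

We prove (6). The moment expansion follows the pattern of Temlyakov's proof of the Nikol'skii inequalities for hyperbolic crosses; see [5].

Write $\Psi_c=\sum_{j=0}^M\psi_j$, where $\psi_j(x)$ is the entry of $c$ at the box of shape $j$ containing $x$. Let $\mu_j$ be the Euclidean norm of the entries of shape $j$, so that $\sum_j\mu_j^2=1$. The areas of the boxes and of their intersections give
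$$0\le\psi_j\le\mu_j,\qquad E\psi_j^2=2^{-M}\mu_j^2,\qquad E\psi_j^2\psi_{j'}^2\le2^{-M-|j-j'|}\mu_j^2\mu_{j'}^2 .$$

Consider a product of $q\ge3$ factors whose smallest and largest shapes are $j$ and $j+w$. Apply Cauchy–Schwarz to the product of two extreme factors and to one further factor, and bound the remaining factors pointwise. This gives
$$E\,\psi_{j_1}\cdots\psi_{j_q}\le2^{-M-w/2}\mu_{j_1}\cdots\mu_{j_q}.$$
For fixed $j$ and $w$, the products $\mu_{j_1}\cdots\mu_{j_q}$ sum to at most
$$(\mu_j+\dots+\mu_{j+w})^q\le(w+1)^{q/2}(\mu_j^2+\dots+\mu_{j+w}^2).$$
Summing over $j$ and $w$,
$$E\Psi_c^q\le2^{-M}\sum_{w\ge0}2^{-w/2}(w+1)^{q/2+1}.$$
Since $(\Psi_c^2-1)_+^r\le\Psi_c^{2r+2}$ for $r\ge1$,
$$E\exp\big(\tfrac14(\Psi_c^2-1)_+\big)\le1+\sum_{r\ge1}\frac{E\Psi_c^{2r+2}}{4^r\,r!}\le1+2^{-M}\sum_{w\ge0}2^{-w/2}(w+1)^2e^{(w+1)/4}.$$
The last series converges because $e^{1/4}<\sqrt2$. This proves (6).
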